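\documentclass[a4paper,oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Hh}{\mathcal H}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\sD}{\mathsf D}
\newcommand{\sK}{\mathsf K}
\newcommand{\sS}{\mathsf S}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{\Large\bf Stable non-existence for the accelerated differential inclusion in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, in an infinite-dimensional separable Hilbert space, the accelerated differential inclusion can be unsolvable on a whole ball of initial data and perturbations. Given $R,T>0$, we construct a continuous, strongly convex, nonsmooth objective for which there is no solution on $[0,T]$ whenever the initial position, the initial velocity and the supremum norm of the perturbation are bounded by $R$. The same holds for the undamped, heavy ball and Nesterov inclusions. For this objective, the inexact accelerated proximal point algorithm has no strong continuous-time limit under any errors of the corresponding size. The main tool is a smooth Hamiltonian flow that maps the unit ball into an arbitrarily small ball. In particular, Gromov's non-squeezing theorem fails in Hilbert space.
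\end{abstract}

\section{Introduction}
The subject of this paper is the solvability of the accelerated differential inclusion
\begin{equation}\label{eq:ADI}
\gamma x''+(\mu+\gamma)x'+\partial f(x)\ni\xi,\qquad \gamma'=\mu-\gamma,\quad\gamma(0)=\gamma_0>0.
\end{equation}
Here $f$ is a closed convex function on a real Hilbert space $\Hh$, with strong convexity constant $\mu\geqslant0$, and $\xi$ is a perturbation. Luo \cite{Luo} introduced \eqref{eq:ADI} as a nonsmooth and inexact version of the flow in \cite{LC}. For $\dim\Hh<\infty$, continuous $\xi$, and $f$ with a minimizer and a domain with nonempty interior, he constructed global energy-conserving solutions. He also proved that $f(x(t))-\min f=O(e^{-t})$ when $\xi$ lies in a suitable weighted $L^1$ space.

Related models are the heavy ball system \cite{Polyak} and the equation of Su, Boyd and Cand\`es \cite{SBC} for Nesterov's method. Their Lyapunov analysis does not depend on the dimension and is commonly carried out in Hilbert space, with perturbations included \cite{ACPR}. The first-order inclusion $x'+\partial f(x)\ni\xi$ is well posed in every Hilbert space \cite{Brezis}. The corresponding question for $x''+\partial f(x)\ni\xi$ goes back to Brezis; see the accounts in \cite{Schatzman,Wilkinson}. The existence theorems of Schatzman \cite{Schatzman} and Paoli \cite{Paoli}, and their applications to optimization \cite{ACR,AAD,Luo}, rely on compactness and are finite-dimensional.

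For general continuous vector fields, Peano's theorem fails in infinite dimensions \cite{Yorke,Godunov}, and it can fail for all initial data \cite{Shkarin,HJ}. Such failures are fragile. Lasota and Yorke \cite{LY} showed that a continuous field is a uniform limit of locally Lipschitz fields, so an arbitrarily small perturbation restores local existence. Since \eqref{eq:ADI} already contains a perturbation, one may hope that it is always solvable up to a small change of $\xi$. This would suffice for a model of inexact algorithms, and it is true for continuously differentiable $f$ bounded below (Proposition \ref{prop:C1}).

We prove that it is false for nonsmooth $f$. For any $R,T>0$ there is a continuous, strongly convex $f$ on $\ell^2$ such that \eqref{eq:ADI} has no solution on $[0,T]$ whenever
\[
\nm{x(0)}\leqslant R,\qquad\nm{x'(0)}\leqslant R,\qquad\nm{\xi}_{L^\infty(0,T;\Hh)}\leqslant R;
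\]
see Theorem \ref{thm:main}. Thus existence cannot be recovered by a generic or random choice of data and perturbation within these bounds. On the algorithmic side, the inexact accelerated proximal point algorithm (PPA) of \cite{Luo} then has no strongly convergent sequence of trajectories as the step size vanishes (Theorem \ref{thm:PPA}).

The objective forces all these trajectories through one point, beyond which they cannot be continued. The difficulty is to collect an open set of states in finite time. On short time scales the damping is negligible and the motion is Hamiltonian. In finite dimensions a Hamiltonian flow cannot compress a ball into a smaller ball, by Liouville's theorem, or even into a thinner symplectic cylinder, by Gromov's theorem \cite{Gromov}. Non-squeezing is known in Hilbert space under compactness or Hilbert-scale hypotheses \cite{Kuksin,ST}, and when the image is convex \cite{AM}. The general question is left open in \cite{AM}. We answer it negatively (Theorem \ref{thm:flow}), and then realize the compression with convex potentials (Theorem \ref{thm:kicks}).

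Several earlier ideas enter the proof. The one substantial result that we quote is the theorem of Lin and Sternfeld \cite{LS}, which builds on \cite{BS}. That removing a thin barrier can reduce symplectic size is an idea of Biran \cite{Biran}. Our coordinates on the complement of the barrier come from the Clifford systems of Ferus, Karcher and M\"unzner \cite{FKM}. We pass from embeddings to flows by the extension-after-restriction argument of Ekeland and Hofer \cite{EH}. Approximation by kicks has a finite-dimensional precedent in the work of Turaev \cite{Turaev}.

We now fix the notation. Hilbert spaces are real, separable and infinite-dimensional, and are identified with one another when convenient. We write $X=\ell^2$, and $B_r$ is the open ball of radius $r$ about the origin. The class $\mathcal S^0_\mu$ consists of the proper closed $f$ for which $f-\frac\mu2\nm{\cdot}^2$ is convex. A map is \emph{regular} if it is $C^\infty$ and it and each of its derivatives are bounded on bounded subsets of its domain. We fix a regular cutoff $0\leqslant\chi\leqslant1$ with $\chi=1$ on $B_2$ and $\chi=0$ outside $B_3$. The space $T^*\Hh=\Hh\times\Hh$ carries the symplectic form $\Omega=dq\wedge dp$. A \emph{symplectic embedding} is an injective regular map on an open set whose derivative is everywhere a linear symplectic isomorphism. The \emph{cotangent lift} $(q,p)\mapsto(\Xi(q),(D\Xi(q)^{-1})^*p)$ of a diffeomorphism $\Xi$ is symplectic. Positive constants $c,C$ may change from line to line.

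Section \ref{sec:main} states the main theorem. The squeezing results are proved in Section \ref{sec:squeeze} and used in Section \ref{sec:obj} to construct the objective. Section \ref{sec:PPA} treats the accelerated PPA, and the appendix provides two auxiliary maps.

\section{Non-existence and Its Stability}\label{sec:main}
\subsection{Approximate solutions}
Let $\alpha\geqslant0$, and let $a,b$ be continuous functions on $[0,\infty)$ with $b>0$. Consider
\begin{equation}\label{eq:gen}
\mathcal Ax+\partial f(x)\ni\xi,\qquad \mathcal Ax:=\frac1{b(t)}\Big(x''+\Big(\frac\alpha t+a(t)\Big)x'\Big).
\end{equation}
The choice $\alpha=0$, $a=1+\mu/\gamma$, $b=1/\gamma$ gives \eqref{eq:ADI}. The undamped, heavy ball and Nesterov inclusions are also of this form.

\begin{Def}
Let $R\geqslant0$. An \emph{$R$-solution} on $[0,T]$ is a curve $x\in C^1([0,T];\Hh)$ such that $x'$ is locally absolutely continuous on $(0,T]$ and
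\[
\dist\big(0,\mathcal Ax(t)+\partial f(x(t))\big)\leqslant R\quad\text{for almost all }t\in(0,T).
\]
\end{Def}

Suppose that $f$ is Lipschitz on bounded sets and $\nm{\xi(t)}\leqslant R$. Then every energy-conserving solution in the sense of \cite{Luo} is an $R$-solution. Indeed, its reaction measure $\omega$ satisfies $\dual{\omega,y-x}\leqslant\int_0^T(f(y)-f(x))\,dt$ for all continuous $y$. Hence $\omega$ has a bounded density, and that density belongs to $\partial f(x(t))$ almost everywhere.

\subsection{Main result}
\begin{thm}\label{thm:main}
Let $\Hh$ be separable and infinite-dimensional. Given $\alpha,a,b$ as above, $\mu\geqslant0$ and $R,T>0$, there is a continuous, strongly convex $f:\Hh\to\R$ in $\mathcal S^0_\mu$ with
\begin{equation}\label{eq:growth}
\nm{p}\leqslant C(1+\nm x)\quad\text{for all }x\in\Hh,\ p\in\partial f(x),
\end{equation}
for which no $R$-solution on $[0,T]$ satisfies $\nm{x(0)}\leqslant R$ and $\nm{x'(0)}\leqslant R$.
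\end{thm}

\begin{rem}
The failure is also stable under changes of the objective. If $g$ is convex and $R/2$-Lipschitz and $\nm{\xi(t)}\leqslant R/2$, then a solution of \eqref{eq:gen} for $f+g$ is an $R$-solution for $f$. The theorem says nothing about data outside the given ball, or about perturbations that are small in $L^1$ but exceed $R$ in $L^\infty$.
\end{rem}

The proof is given in Section \ref{sec:obj}. Infinite dimension is necessary by \cite{Luo}. Nonsmoothness is necessary as well, by the argument of Lasota and Yorke.

\begin{prop}\label{prop:C1}
If $f$ is convex, continuously differentiable and bounded below, then \eqref{eq:ADI} has an $R$-solution on $[0,T]$ for all $R,T>0$ and all initial data.
\end{prop}
\begin{proof}
A locally Lipschitz partition of unity gives a locally Lipschitz map $G$ with $\nm{G-\nabla f}\leqslant R$ everywhere \cite{LY}. The maximal solution of $\gamma x''+(\mu+\gamma)x'+G(x)=0$ satisfies $(f(x)+\frac\gamma2\nm{x'}^2)'\leqslant R\nm{x'}$. Thus $x'$ is bounded on bounded intervals. At a finite end time $x$ would have a limit, so $G(x)$ would be bounded and $x'$ would have a limit. The solution could then be extended, so it is global.
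\end{proof}

\section{Symplectic Squeezing}\label{sec:squeeze}
For $V:\Hh\to\R$ with Lipschitz gradient, define the drift, the kick and their composition by
\[
\sD(q,p)=(q+p,p),\qquad\sK_V(q,p)=(q,p-\nabla V(q)),\qquad\sS_V=\sD\circ\sK_V.
\]
Let $\mathcal W$ be the set of finite compositions of maps $\sS_V$ with \emph{convex} $V$. This section proves two results.

\begin{thm}\label{thm:flow}
For every $\varepsilon>0$ there is a regular Hamiltonian $G:[0,1]\times T^*\Hh\to\R$ with bounded support whose time-one flow maps $\overline B_1$ into $B_\varepsilon$.
\end{thm}

\begin{thm}\label{thm:kicks}
The set $\mathcal W$ is a group containing $\sD$, the rotation $(q,p)\mapsto(p,-q)$, and $\sK_V$ for every $V$ with Lipschitz gradient. For every $\varepsilon>0$, some element of $\mathcal W$ maps $\overline B_1$ into $B_\varepsilon$.
\end{thm}

\subsection{A saddle without critical points}
For $v=(u,w)\in X\times X$ put $Q_\lambda(v)=\lambda\nm u^2-\lambda^{-1}\nm w^2$ and $Q=Q_1$. We begin with a loop of functions along which all critical values increase.

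\begin{lem}\label{lem:loop}
There is a regular function $\beta(\theta,v)$, $1$-periodic in $\theta\in\R$ and independent of $v$ for large $\nm v$, such that
\begin{equation}\label{eq:loop}
\partial_\theta\beta\geqslant1-C\nm{\nabla_v(Q+\beta)}.
\end{equation}
\end{lem}
\begin{proof}
Take $\Theta$ from Lemma \ref{lem:Theta} and set $\Theta_1=\chi\Theta$. Since $\nm\Theta\leqslant1$, we have $\nm{u-\Theta_1(u)}\geqslant c$ on $X$. Let $g_t$ be the time-$t$ flow of $\chi(v/3)(0,-\Theta_1(u))$ followed by the time-$t$ flow of $\chi(v/3)(w,0)$. These diffeomorphisms and their inverses are regular and equal the identity outside $B_9$. Moreover,
\[
g_1(u,0)=(u-\Theta_1(u),-\Theta_1(u)).
\]
Write $(\hat u,\hat w)=g_1(u,w)$. As $g_1$ is Lipschitz, $\nm{\hat u}^2+\nm w^2\geqslant c$. Consider
\[
Q_\lambda\circ g_1-Q_{1/\lambda}=\lambda(\nm{\hat u}^2+\nm w^2)-\lambda^{-1}(\nm{\hat w}^2+\nm u^2).
\]
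This is at least $c\lambda-C/\lambda$ on $B_9$, and equals $(\lambda-\lambda^{-1})\nm v^2$ elsewhere. Fix $\lambda$ so large that it is at least $1$ everywhere.

Concatenate the three paths
\[
(1-t)Q_{1/\lambda}+t(Q_\lambda\circ g_1-1),\qquad Q_\lambda\circ g_{1-t}-1,\qquad(1-t)Q_\lambda+tQ_{1/\lambda}-1,
\]
where $t\in[0,1]$ is on each piece a smooth nondecreasing function of $\theta\in[0,1]$, constant near the ends of the piece. Adding $\theta$ gives a regular periodic family $\Phi_\theta$. On the first piece $\partial_\theta\Phi_\theta\geqslant1$. On the other two, $|\partial_\theta\Phi_\theta-1|\leqslant C\nm{\nabla\Phi_\theta}$ on bounded sets.

Outside $B_9$, the function $\Phi_\theta$ equals $a_1(\theta)\nm u^2-a_2(\theta)\nm w^2+a_3(\theta)$ with $a_1,a_2>0$. Define $\beta$ by
\[
Q(v)+\beta(\theta,v)=\Phi_\theta(u/\sqrt{a_1},w/\sqrt{a_2}).
\]
The substitution changes the $\theta$-derivative by $O(\nm v\nm{\nabla\Phi_\theta})$, so \eqref{eq:loop} holds on bounded sets. For large $\nm v$ we have $\beta=a_3(\theta)$ and $\nm{\nabla Q}\geqslant1$, so it holds everywhere after increasing $C$.
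\end{proof}

\begin{lem}\label{lem:saddle}
There are a bounded invertible symmetric operator $J$ on $\Hh$ and a regular function $\psi$ with bounded support such that $\nm{J\nu+\nabla\psi(\nu)}\geqslant c$ for all $\nu\in\Hh$.
\end{lem}
\begin{proof}
Write $\nu=(x,(v_n))\in X\oplus\ell^2(X\times X)$ and $Y(x)=x-\Theta(x)$. By Lemma \ref{lem:Theta}, $\max_n|Y_n(x)|\geqslant c_0$. Choose a smooth $\zeta:\R\to[0,1]$ with $\zeta(t)=0$ for $|t|\leqslant c_0/2$ and $\zeta(t)=1$ for $|t|\geqslant c_0$. For $A\geqslant1$ and $0<\varepsilon\leqslant1$, set
\[
\zeta_n=\chi(x)\zeta(Y_n(x)),\qquad\theta_n=\frac{x_n\operatorname{sgn}Y_n(x)}\varepsilon,\qquad\tilde v_n=\frac{v_n}{\sqrt{\zeta_n+\varepsilon}},
\]
and
\[
\psi_0=\sum_n\zeta_n\,\beta(\theta_n,\tilde v_n),\qquad\Phi=\frac A2\nm x^2+\sum_nQ(v_n)+\psi_0.
\]
Near any point at most $C$ terms of $\psi_0$ are nonzero, because $\nm Y\leqslant4$ on the support of $\chi$. Also, $\nabla_v\beta$ has bounded support in $v$. Hence $\psi_0$ is smooth, and it and each of its derivatives are globally bounded.

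Suppose that $\nm{\nabla\Phi}\leqslant\varepsilon$ at some point. Then $\nm x\leqslant3$. The constants below are independent of $A$ and $\varepsilon$. The vector
\[
\sqrt{\zeta_n+\varepsilon}\,\nabla_{v_n}\Phi=(\zeta_n+\varepsilon)\nabla Q(\tilde v_n)+\zeta_n\nabla_v\beta(\theta_n,\tilde v_n)
\]
has norm at most $2\varepsilon$. This gives first $\nm{\nabla Q(\tilde v_n)}\leqslant C$, and then $\zeta_n\nm{\nabla_v(Q+\beta)}\leqslant C\varepsilon$ at $(\theta_n,\tilde v_n)$. By \eqref{eq:loop}, $\zeta_n\partial_\theta\beta\geqslant\zeta_n-C\varepsilon$ there. Next,
\[
\dual{\nabla_x\psi_0,Y}=\frac1\varepsilon\sum_n|Y_n|\zeta_n\partial_\theta\beta
+\sum_n\dual{\nabla\zeta_n,Y}\Big(\beta-\frac{\zeta_n}{2(\zeta_n+\varepsilon)}\dual{\nabla_v\beta,\tilde v_n}\Big),
\]
and the second sum is bounded by $C$. Therefore
\[
4\geqslant\dual{\nabla_x\Phi,Y}\geqslant A(\nm x^2-\nm x)+\frac1\varepsilon\sum_n\zeta_n|Y_n|-C.
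\]
For $A$ large this excludes $2\leqslant\nm x\leqslant3$. For $\nm x\leqslant2$ the sum is at least $c_0$, so a subsequent choice of small $\varepsilon$ gives a contradiction.

Thus $\nm{\nabla\Phi}>\varepsilon$ everywhere. Let $J$ be the Hessian of $\Phi-\psi_0$, and put $\psi=\chi(\nu/r)\psi_0$. Since $\nabla\psi$ is bounded uniformly in $r\geqslant1$, the claim holds for large $r$.
\end{proof}

This allows us to move a set of bounded momentum off a cotangent fibre, while changing it only very close to that fibre.

\begin{lem}\label{lem:avoid}
There is a constant $C_0$ with the following property. For every $\varepsilon>0$ there is a regular symplectic diffeomorphism $(\sigma,\pi)\mapsto(\hat\sigma,\hat\pi)$ of $T^*\Hh$ such that, whenever $\nm\pi\leqslant2$,
\[
\nm{\hat\sigma}\geqslant\varepsilon/C_0,\qquad\nm{\hat\sigma-\sigma}\leqslant\varepsilon,\qquad\nm{\hat\pi-\pi}\leqslant C_0,
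\]
and $(\hat\sigma,\hat\pi)=(\sigma,\pi)$ if in addition $\nm\sigma\geqslant\varepsilon$.
\end{lem}
\begin{proof}
Put $\nu=J^{-1}\sigma-\pi$. The flow of the Hamiltonian $-\psi(\nu)$ preserves $\nu$, and its time-one map is
\[
\hat\sigma=\sigma+\nabla\psi(\nu),\qquad\hat\pi=\pi+J^{-1}\nabla\psi(\nu).
\]
The displacement is bounded, and it vanishes for bounded $\pi$ and large $\sigma$. Since $\hat\sigma=J\nu+\nabla\psi(\nu)+J\pi$, we have $\nm{\hat\sigma}\geqslant c/2$ when $\nm{J\pi}\leqslant c/2$. Conjugate this map by a fixed dilation of $\pi$, and by a dilation of $\sigma$ with factor proportional to $\varepsilon$. Dilations multiply $\Omega$ by a constant, so the conjugate is symplectic.
\end{proof}

\subsection{Embedding a ball into a smaller ball}
Let $E,N$ be Hilbert spaces, and identify $\Hh$ with the antisymmetric Fock space over $E\oplus N$. For $u\in E\oplus N$, let $P_u$ be the sum of exterior multiplication by $u$ and its adjoint. These operators are symmetric and satisfy $P_uP_w+P_wP_u=2\dual{u,w}I$. Consequently $\nm{P_uq}=\nm u\nm q$ and
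\begin{equation}\label{eq:cliff}
(I+P_u)P_w(I+P_u)=2\dual{u,w}(I+P_u)+(1-\nm u^2)P_w.
\end{equation}
For $q\neq0$ define $\rho(q)=(\rho_E(q),\rho_N(q))\in E\oplus N$ by $\dual{\rho(q),u}=\dual{P_uq,q}/\nm q^2$. Then $\nm{\rho_E}^2+\nm{\rho_N}^2\leqslant1$. Set
\[
M_E=\{x\neq0:\rho_E(x)=0\},\qquad O_E=\{q\neq0:\nm{\rho_E(q)}<1\}.
\]
The set $M_E$ is a submanifold, since $D\rho_E(x)P_ux=2u$ for $x\in M_E$ and $u\in E$. For such $x,u$ and $q=(I+P_u)x$, identity \eqref{eq:cliff} gives
\begin{equation}\label{eq:coord}
\nm q^2=(1+\nm u^2)\nm x^2,\qquad\rho_E(q)=\frac{2u}{1+\nm u^2},\qquad\rho_N(q)=\frac{1-\nm u^2}{1+\nm u^2}\,\rho_N(x).
\end{equation}
Applying \eqref{eq:cliff} with $-u$ shows that $(x,u)\mapsto q$ is a diffeomorphism from $M_E\times B_1$ onto $O_E$, with inverse
\[
u=\frac{\rho_E(q)}{1+\sqrt{1-\nm{\rho_E(q)}^2}},\qquad x=\frac{(I-P_u)q}{1-\nm u^2}.
\]
These formulas are regular wherever $\nm q$ and $1-\nm{\rho_E(q)}$ are bounded below. The same statements hold with $E$ and $N$ exchanged.

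Write $\mathcal B_r=\{(q,p):\nm q<r,\ \nm p<r\}$.

\begin{lem}\label{lem:gain}
There is a symplectic embedding of $\mathcal B_1\subset T^*\Hh$ into $T^*\Hh\times\mathcal B_{0.98}\subset T^*\Hh\times T^*\Hh$.
\end{lem}
\begin{proof}
\emph{Step 1: avoiding the origin.} Apply Lemma \ref{lem:avoid} with $(\sigma,\pi)=(q,p)$ and a fixed small parameter. The image of $\mathcal B_1$ then lies in
\[
\{c\leqslant\nm q\leqslant1,\ \nm q\nm p\leqslant1\}.
\]

\emph{Step 2: avoiding $M_N$.} On $O_N$ write $q=(I+P_\sigma)x$ with $x\in M_N$ and $\sigma\in N$. This identifies $T^*O_N$ with $T^*M_N\times T^*B_1$. The momentum conjugate to $\sigma$ is given by $\dual{\pi,w}=\dual{p,P_wx}$, so $\nm\pi\leqslant\nm q\nm p$. Apply Lemma \ref{lem:avoid}, with a new small $\varepsilon$, to $(\sigma,\pi)$, and keep the $T^*M_N$ component fixed. Extended by the identity for $q\notin O_N$, this is an injective symplectic map on $\{q\neq0,\ \nm q\nm p<2\}$.

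Regard $x$ and $\sigma$ as functions on $O_N$. Differentiating $q=(I+P_\sigma)x$ gives $p=Dx(q)^*(I+P_\sigma)p+D\sigma(q)^*\pi$. The image point is
\[
\hat q=(I+P_{\hat\sigma})x,\qquad\hat p=Dx(\hat q)^*(I+P_\sigma)p+D\sigma(\hat q)^*\hat\pi.
\]
Only points with $\nm\sigma<\varepsilon$ move, so the composition with Step 1 is regular. For these points,
\[
\hat q=q+O(\varepsilon),\qquad\hat p=p+D\sigma(\hat q)^*(\hat\pi-\pi)+O(\varepsilon).
\]
Recall that $\sigma$ is a smooth function of $\rho_N$ near $0$. Every point of the new image, again denoted by $(q,p)$, therefore satisfies
\begin{equation}\label{eq:after}
\nm q\geqslant c,\qquad\nm{\rho_N(q)}\geqslant\varepsilon/C_0,\qquad p=p_0+D\rho_N(q)^*w,\qquad\nm q\nm{p_0}\leqslant1+C\varepsilon.
\end{equation}
Here $\nm w\leqslant C$, and $w=0$ unless $\nm{\rho_N(q)}\leqslant4\varepsilon$. The constants do not depend on $\varepsilon$.

\emph{Step 3: changing coordinates.} By \eqref{eq:after}, $\nm{\rho_E(q)}$ stays away from $1$. Hence $q=(I+P_u)x$, now with $x\in M_E$ and $u\in E$. Since $\operatorname{arsinh}1<0.9$, there is a smooth bijection $\vartheta:[0,0.9]\to[0,\operatorname{arsinh}1]$ with
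\[
\vartheta(r)=r\ \text{ near }0,\qquad0<\vartheta'\leqslant1\ \text{ on }[0,0.9),\qquad\vartheta'(0.9)=0.
\]
Introduce $v\in E$, $\nm v<0.9$, by $u=\sinh(\vartheta(\nm v))\,v/\nm v$. Both the radial and the tangential derivatives of $u$ are at most $\cosh\vartheta=\nm q/\nm x$. Thus $\nm{\partial_vq}\leqslant\nm q$ at fixed $x$.

By \eqref{eq:coord}, $\rho_N(q)=h(\nm v)\rho_N(x)$, where $h$ is smooth, $h>0$ on $[0,0.9)$ and $h'(0.9)=0$. The momentum $p_v=(\partial_vq)^*p$ therefore satisfies
\[
\nm{p_v}\leqslant1+C\varepsilon+C\sup_{0\leqslant r<0.9}|h'(r)|\min\{1,4\varepsilon/h(r)\}.
\]
The supremum tends to zero with $\varepsilon$. Fix $\varepsilon$ so that $\nm{p_v}\leqslant1.05$.

Split $E=E_1\oplus E_2$ into infinite-dimensional subspaces, write $v=v_1+v_2$, and choose an isometric isomorphism $\iota:E_1\to E$. The map
\[
q\longmapsto\big((I+P_{\iota v_1})x,\ v_2\big)
\]
is a diffeomorphism from $O_E$ onto an open subset of $\Hh\times E_2$. It and its inverse are regular on the range given by \eqref{eq:after}. The $T^*E_2$ component of its cotangent lift consists of the $E_2$ components of $v$ and $p_v$. Since $0.9\cdot1.05<0.98^2$, a linear symplectic rescaling finishes the proof.
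\end{proof}

\begin{lem}\label{lem:embed}
For every $\varepsilon>0$ there is a symplectic embedding of $\mathcal B_1$ into $\mathcal B_\varepsilon$.
\end{lem}
\begin{proof}
Apply rescaled copies of Lemma \ref{lem:gain} repeatedly to the last factor. For any $\eta>0$, this embeds $\mathcal B_1$ into a bounded subset of $T^*\Hh\times\mathcal B_\eta$. Denote the coordinates by $(k,p_k;v,p_v)$.

Identify the full Fock space with $\Hh$, and consider the coherent states
\[
e(k)=e^{-\nm k^2/2}\big(k^{\otimes n}/\sqrt{n!}\big)_{n\geqslant0},\qquad\dual{e(k),e(k_0)}=e^{-\nm{k-k_0}^2/2}.
\]
The kernel is translation invariant, so each derivative of $e$ is globally bounded. If $\nm{y-e(k_0)}<\delta_0$, then $k\mapsto\dual{y,e(k)}$ is within $C\delta_0$ of this Gaussian in $C^2$. For a small absolute constant $\delta_0$, it is thus uniformly concave on $\{\nm{k-k_0}\leqslant1/2\}$, and it is smaller on $\{\nm{k-k_0}\geqslant1/2\}$ than at $k_0$. It has a unique maximizer $r(y)$, and $\nm{r(y)-k_0}<1/2$. By the implicit function theorem, each derivative of $r$ is bounded by an absolute constant. The map
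\[
\Xi(k,v)=\big(k-r(e(k)+v),\ e(k)+v\big),\qquad\nm v<\delta_0,
\]
is a diffeomorphism onto an open subset of $B_3$. Its inverse sends $(z,y)$ to $k=z+r(y)$, $v=y-e(k)$, and the derivative of the inverse is bounded by an absolute constant.

Rescale the two factors symplectically so that $\nm{p_k}\leqslant\eta^2$, $\nm v<\delta_0$ and $\nm{p_v}\leqslant\eta^2/\delta_0$. The cotangent lift of $\Xi$ maps the resulting set into $\{\nm q<3,\ \nm p\leqslant C\eta^2\}$, with $C$ independent of $\eta$. A last rescaling maps it into $\mathcal B_{C\eta}$.
\end{proof}

\subsection{Flows and convex kicks}
\noindent{\bf Proof of Theorem \ref{thm:flow}.}
By Lemma \ref{lem:embed} and scaling, there is a symplectic embedding $\Psi:B_5\to B_\varepsilon$. The symplectic embeddings
\[
z\longmapsto\frac{\Psi(tz)-\Psi(0)}t+t\Psi(0)=\int_0^1D\Psi(stz)z\,ds+t\Psi(0),\qquad0\leqslant t\leqslant1,
\]
join $D\Psi(0)$ to $\Psi$. By polar decomposition and the spectral theorem, $D\Psi(0)$ is a product of two exponentials in the linear symplectic group. Hence there is a family $\Psi_t$ of symplectic embeddings of $B_5$, regular in $(t,z)$, from the inclusion to $\Psi$.

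The $1$-form $\Omega(\partial_t\Psi_t,D\Psi_t\,\cdot)$ is closed on $B_5$, so it has a regular primitive $g_t$. Define $G_t=(\chi g_t)\circ\Psi_t^{-1}$ on $\Psi_t(B_5)$, and $G_t=0$ elsewhere. A linear symplectic isomorphism and its inverse have the same norm. The inverse function theorem therefore shows that $\Psi_t(B_5)$ contains a neighbourhood of $\Psi_t(B_3)$ of fixed width, and that each derivative of $\Psi_t^{-1}$ is bounded. Thus $G$ is regular with bounded support. Its flow agrees with $\Psi_t$ on $B_2$. \qed

\medskip\noindent{\bf Proof of Theorem \ref{thm:kicks}.}
Write $\sK_n$ and $\sS_n$ for the maps associated with $V=\frac n2\nm q^2$. Matrix multiplication gives
\begin{equation}\label{eq:order}
\sS_1^6=\sS_2^4=\sS_3^3=I.
\end{equation}
Hence $\sS_1^{-1}\sS_V=\sK_{V-\nm q^2/2}$ belongs to $\mathcal W$ for every convex $V$ with Lipschitz gradient. Products of these maps give all kicks. Also $\sD=\sS_0$ and $\sD^{-1}=\sK_1\sS_1^{-1}$, so $\mathcal W$ is a group. It contains the rotation $\sK_1\sD\sK_1:(q,p)\mapsto(p,-q)$. For an orthogonal projection $\Pi$, conjugating $\sK_{\nm{\Pi q}^2/2}$ by this rotation gives $(q,p)\mapsto(q+\Pi p,p)$. It follows that $\mathcal W$ also contains the rotation acting only on the range of $\Pi$.

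It remains to approximate the flow of Theorem \ref{thm:flow} uniformly on $\overline B_1$. Split $\Hh$ into orthogonal infinite-dimensional subspaces $\Hh_1,\dots,\Hh_M$, and choose isometric isomorphisms $\iota_i:\Hh_i\to\Hh_i^\perp$. For $z=(q,p)$ with components $z_i=(q_i,p_i)$, put
\[
\Lambda_iz=(q-q_i+\iota_iq_i,\ p-p_i-\iota_ip_i),\qquad G_t^M=\frac1M\sum_{i=1}^MG_t\circ\Lambda_i.
\]
The subspaces $\Hh_i^\pm=\{\iota_iu\pm u:u\in\Hh_i\}$ are orthogonal complements of each other. The vector $\Lambda_iz$ depends only on the $\Hh_i^+$ component of $q$ and the $\Hh_i^-$ component of $p$. After the rotation on $\Hh_i^-$, the function $G_t\circ\Lambda_i$ depends on position alone. For fixed $t$, its flow is therefore conjugate to a kick and belongs to $\mathcal W$. All the vector fields involved are bounded and Lipschitz in $(t,z)$. By the Lie--Trotter formula, the time-one flow of $G^M$ is a uniform limit of elements of $\mathcal W$.

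Finally,
\[
\nabla G^M_t(z)-\nabla G_t(z)=\frac1M\sum_i\big(\nabla G_t(\Lambda_iz)-\nabla G_t(z)\big)+\frac1M\sum_i(\Lambda_i-I)^*\nabla G_t(\Lambda_iz).
\]
Since $\nm{\Lambda_iz-z}=\sqrt2\nm{z_i}$, the first average is $O(\nm z/\sqrt M)$. The terms of the second are bounded and mutually orthogonal, so it is $O(1/\sqrt M)$. Gronwall's inequality gives uniform convergence of the flows on $\overline B_1$ as $M\to\infty$. Applying this to the flow that maps $\overline B_1$ into $B_{\varepsilon/2}$ proves the theorem. \qed

\section{Construction of the Objective}\label{sec:obj}
We use a scalar coordinate $s$ as a clock, and a transverse coordinate $y=(y^{(1)},y^{(2)})$ in $\mathcal Y=X\times X$.

\subsection{An impassable potential}
\begin{prop}\label{prop:W}
There are $m\in\mathbb N$, constants $\eta,\kappa,L>0$ and a continuous function $W:\R\times\mathcal Y\to\R$ with the following properties.
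\begin{itemize}
\item[(i)] $W+\kappa s^2$ is convex, $|W|\leqslant C(s^2+\nm y)$, and $W$ is Lipschitz in $y$ uniformly in $s$.
\item[(ii)] $W=0$ on $\{s<-2m,\ \nm y<Ls^2\}$.
\item[(iii)] No curve $y\in W^{2,\infty}(-2m,2m;\mathcal Y)$ satisfies both $\nm{(y,y')(-2m)}\leqslant1$ and
\begin{equation}\label{eq:res}
\dist\big(0,y''(s)+\partial_yW(s,y(s))\big)\leqslant\eta\quad\text{for almost all }s.
\end{equation}
\end{itemize}
\end{prop}
\begin{proof}
\emph{Step 1: two sequences of kicks.} By Theorem \ref{thm:kicks}, there are convex functions $V_i^-$ on $\mathcal Y$ with Lipschitz gradients such that
\begin{equation}\label{eq:in}
\sS_{V_m^-}\cdots\sS_{V_1^-}(\overline B_1)\subset B_{1/8}.
\end{equation}
Let $\Sigma$ be the map of Lemma \ref{lem:Sigma}, and start from $q=0$, $p=(0,-x)$ with $\nm x\leqslant1$. The inverse rotation gives $q=(0,x)$, $p=0$. The kick with potential $-\chi(q)\dual{q^{(1)},\Sigma(q^{(2)})}$ then gives $p=(\Sigma(x),0)$. A drift followed by the kick with potential $-\dual{q^{(1)},q^{(2)}}$ gives $p^{(2)}=\Sigma(x)$. Since $\mathcal W$ is a group, there are convex $V_2^+,\dots,V_m^+$ with Lipschitz gradients such that
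\begin{equation}\label{eq:out}
\text{the $p^{(2)}$ component of }\ \sS_{V_m^+}\cdots\sS_{V_2^+}\sD\big(0,(0,-x)\big)\ \text{ is }\Sigma(x)\quad\text{for }\nm x\leqslant1.
\end{equation}
We have used \eqref{eq:order} to obtain a common $m$. Replace each potential by its infimal convolution with a large multiple of the norm. This makes it globally Lipschitz, keeps its gradient Lipschitz, and preserves \eqref{eq:in} and \eqref{eq:out}.

For a large $\lambda>m+1$, set
\[
\eta=\lambda^{-3},\qquad V_1^+(q)=\sqrt{\lambda^{-4}+\nm{q^{(2)}}^2}.
\]
The gradient of $V_1^+$ is $\lambda^2$-Lipschitz. For each $V=V_i^\pm$ put $\widetilde V=V+\eta\sqrt{1+\nm q^2}$. There is $\ell$, independent of $\lambda$, such that $|\widetilde V(0)|\leqslant\ell$ and $\nm{\nabla\widetilde V}\leqslant\ell$.

\emph{Step 2: the potential.} For $j\geqslant0$ and $1\leqslant i\leqslant m$, consider the triples
\[
(\bar s,\tau,V)=\big((i-1-2m)2^{-j},\,2^{-j},\,V_i^-\big)\quad\text{and}\quad(\bar s,\tau,V)=\big(i\lambda^{-j},\,\lambda^{-j},\,V_i^+\big).
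\]
The intervals $(\bar s,\bar s+\tau)$ are disjoint. We call $(\bar s,\bar s+\eta\tau)$ a \emph{window}; on it $\tau\leqslant|s|\leqslant2m\tau$. Fix $\phi\in C_c^\infty(0,1)$ with $0\leqslant\phi\leqslant2$ and $\int\phi=1$. With $\Gamma=4\ell/\eta$ and a constant $L$ chosen below, define
\[
U(s,y)=\sum_{(\bar s,\tau,V)}\frac{\tau^2}\eta\,\phi\Big(\frac{s-\bar s}{\eta\tau}\Big)\widetilde V\Big(\frac y{\tau^2}\Big),\qquad Z(s,y)=\Gamma(\nm y-Ls^2),\qquad W=\max\{U,Z\}.
\]
Then $W$ is $\Gamma$-Lipschitz in $y$, and $|U|\leqslant\frac\Gamma2(s^2+\nm y)$. Consequently
\begin{equation}\label{eq:zones}
W=U\ \text{ if }\nm y<\tfrac13(2L-1)s^2,\qquad W=Z\ \text{ if }\nm y>(2L+1)s^2.
\end{equation}
This proves continuity, the bounds in (i), and (ii).

To prove convexity, take one term of $U$ in the variables $(s/\tau,y/\tau^2)$ and divide it by $\tau^2$. On its window, the region $\nm y<(2L+2)s^2$ becomes a bounded set, independently of $\tau$. There $\widetilde V$ is bounded and strongly convex. Since $|\phi'|\leqslant C\sqrt\phi$, the second derivative of the term along a line with direction $(d,w)$ is almost everywhere at least
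\[
-Cd^2-C\sqrt\phi\,|d|\nm w+c\phi\nm w^2\geqslant-2\kappa d^2,
\]
where $\kappa$ is independent of $\tau$. Take also $\kappa\geqslant\Gamma L$, so that $Z+\kappa s^2$ is convex. By \eqref{eq:zones}, $W+\kappa s^2$ is locally convex away from the origin. It is therefore convex on every segment missing the origin, and by continuity it is convex. This proves (i).

\emph{Step 3: all curves reach the origin.} Suppose that $y$ is a curve as in (iii). From now on, constants do not depend on $\lambda$, $j$ or $L$. For a given triple, put $Y(\theta)=\tau^{-2}y(\bar s+\tau\theta)$. While the curve is in the first region of \eqref{eq:zones},
\[
\nm{Y''+\eta^{-1}\phi(\theta/\eta)\nabla\widetilde V(Y)}\leqslant\eta.
\]
Thus $Y'$ varies by at most $\ell+1$ on $[0,1]$. For bounded initial states we have $Y=Y(0)+O(\eta)$ on $[0,\eta]$, and hence
\begin{equation}\label{eq:step}
(Y,Y')(1)=\sS_V\big((Y,Y')(0)\big)+O\big((1+\Lip\nabla V)\eta\big).
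\end{equation}

Let $z_j=(4^jy,2^jy')$, evaluated at $s=-2m2^{-j}$, and assume $\nm{z_j}\leqslant1$. During the next $m$ steps, $\nm y\leqslant(1+m+m^2(\ell+1))s^2$ as long as the curve stays in the first region of \eqref{eq:zones}. For large $L$ it therefore never leaves that region. By \eqref{eq:in} and \eqref{eq:step},
\[
\nm{z_{j+1}}\leqslant4\big(\tfrac18+O(\eta)\big)\leqslant1
\]
for large $\lambda$. Since $\nm{z_0}\leqslant1$, induction and continuity give $y(0)=y'(0)=0$.

\emph{Step 4: a bound after the origin.} For $s\geqslant0$ let $\mathcal E=\frac12\nm{y'}^2+Z_+(s,y)$, where $Z_+=\max\{Z,0\}$. The function $Z_+$ is nonincreasing in $s\geqslant0$ and convex in $y$. Backward difference quotients show that, almost everywhere,
\[
\frac d{ds}Z_+(s,y(s))\leqslant\dual{g,y'(s)}\quad\text{for every }g\in\partial_yZ_+(s,y(s)).
\]
Outside the windows $W=Z_+$, so \eqref{eq:res} gives $\mathcal E'\leqslant\eta\nm{y'}$. Inside them, $\mathcal E'\leqslant(2\Gamma+\eta)\nm{y'}$. The windows cover a subset of $(0,s)$ of measure at most $2m\eta s$. Since $\mathcal E(0)=0$, we obtain
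\begin{equation}\label{eq:apriori}
\nm{y'(s)}\leqslant\sqrt{2\mathcal E(s)}\leqslant(1+16m\ell)s,\qquad\nm{y(s)}\leqslant(1+16m\ell)s^2.
\end{equation}
Fix $L$ large enough for Step 3 and such that $(2L-1)/3>1+16m\ell$. Then the curve stays in the first region of \eqref{eq:zones} for $s>0$, and \eqref{eq:step} applies there.

\emph{Step 5: no curve leaves the origin.} Put $\tau_j=\lambda^{-j}$. Let $(q_j,p_j)$ and $(\hat q_j,\hat p_j)$ be the values of $(y/\tau_j^2,y'/\tau_j)$ at $s=\tau_j$ and $s=(m+1)\tau_j$, respectively. They are bounded by \eqref{eq:apriori}. There is no window between $(m+1)\tau_{j+1}$ and $\tau_j$, so
\[
p_j=\frac{\hat p_{j+1}}\lambda+O(\eta),\qquad q_j=\frac{\hat q_{j+1}}{\lambda^2}+\Big(1-\frac{m+1}\lambda\Big)\frac{\hat p_{j+1}}\lambda+O(\eta).
\]
In particular, $(q_j,p_j)=O(1/\lambda)$ and $\lambda q_j=\hat p_{j+1}+O(1/\lambda)$. We have $\nabla V_1^+(q_j)=(0,x_j)$, where
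\[
x_j=\frac{\lambda q_j^{(2)}}{\sqrt{\lambda^{-2}+\nm{\lambda q_j^{(2)}}^2}},\qquad\nm{x_j}\leqslant1.
\]
By \eqref{eq:step}, the rescaled state at $s=2\tau_j$ is $\sD(0,(0,-x_j))+O(1/\lambda)$. The remaining $m-1$ maps are Lipschitz and independent of $\lambda$. Hence \eqref{eq:out} and \eqref{eq:step} give $\hat p_j^{(2)}=\Sigma(x_j)+O(1/\lambda)$.

It follows that $\lambda q_j^{(2)}=\Sigma(x_{j+1})+O(1/\lambda)$. As $\Sigma$ takes values in the unit sphere,
\[
x_j=\Sigma(x_{j+1})+O(1/\lambda)\quad\text{for all }j\geqslant0.
\]
For large $\lambda$ this contradicts Lemma \ref{lem:Sigma}, which proves (iii).
\end{proof}

\subsection{Proof of the main result}
\noindent{\bf Proof of Theorem \ref{thm:main}.}
Identify $\Hh$ with $\R\times\mathcal Y$. Take $W$ from Proposition \ref{prop:W}, and increase $\kappa$ by $1/2$. For small $h>0$ define
\[
F(s,y)=h^2W(s/h,y/h^2)+\kappa s^2+\tfrac12\nm y^2.
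\]
This function is continuous and $1$-strongly convex. It satisfies $|F(z)|\leqslant C(1+\nm z^2)$, and hence \eqref{eq:growth}, with constants independent of $h$.

Let $\varphi$ solve
\[
\varphi''+\frac\alpha t\varphi'+2\kappa\varphi=0,\qquad\varphi(0)<0,\quad\varphi'(0)=0.
\]
It is a multiple of $t^{(1-\alpha)/2}J_{(\alpha-1)/2}(\sqrt{2\kappa}\,t)$, with $J_{(\alpha-1)/2}$ the Bessel function, and it increases up to its first zero $t_0$. Normalize it by $\varphi'(t_0)=1$. Put $z_0=(\varphi(0),0)$ and
\[
f_k(x)=\frac{k^4}{b(0)}F(z_0+x/k).
\]
For large $k$ we have $f_k\in\mathcal S_\mu^0$. We claim that, once $h$ is fixed small enough, $f_k$ has the required property for all large $k$.

Otherwise, along a sequence $k\to\infty$ there are $R$-solutions $x_k$ for $f_k$ with initial data bounded by $R$. The curves $z_k(t)=z_0+x_k(t/k)/k$ are defined on $[0,t_0+1]$ for large $k$. They satisfy $z_k(0)\to z_0$, $z_k'(0)\to0$ and
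\[
\dist\Big(0,\ z_k''+\Big(\frac\alpha t+\frac{a(t/k)}k\Big)z_k'+\frac{b(t/k)}{b(0)}\partial F(z_k)\Big)=O(k^{-3}).
\]
Since $\alpha\geqslant0$, Gronwall's inequality bounds $\nm{z_k}^2+\nm{z_k'}^2$ independently of $h$ and $k$. Therefore
\begin{equation}\label{eq:model}
\operatorname*{ess\,sup}_{0<t<t_0+1}\dist\Big(0,\ z_k''+\frac\alpha tz_k'+\partial F(z_k)\Big)\longrightarrow0.
\end{equation}

Write $z_k=(s_k,y_k)$. On $\{s<-2mh,\ \nm y<Ls^2\}$ we have $F=\kappa s^2+\frac12\nm y^2$. By \eqref{eq:model} and Gronwall's inequality, $z_k-(\varphi,0)$ tends to zero in $C^1$ up to the exit time $t_k$ from this region. For large $k$ the exit is thus through $s=-2mh$, and
\[
t_k=t_0+O(h),\qquad s_k'(t_k)=1+O(h),\qquad(y_k,y_k')(t_k)\to0.
\]
The acceleration $z_k''$ is bounded on $[t_0/2,t_0+1]$, independently of $h$ and $k$. So $s_k$ goes from $-2mh$ to $2mh$ in time $O(h)$. During this passage $s_k'=1+O(h)$ and $\nm{y_k}+\nm{y_k'}=O(h)$.

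We may therefore regard $y_k$ as a function of $s\in[-2mh,2mh]$. Since $\partial_yW$ is bounded, \eqref{eq:model} gives, for large $k$,
\[
\frac{d^2y_k}{ds^2}=\frac{y_k''-s_k''y_k'/s_k'}{(s_k')^2}\in-\partial_yW(s/h,y_k/h^2)+O(h).
\]
Fix $h$ so small that the last error is at most $\eta$. Then $s\mapsto h^{-2}y_k(hs)$ satisfies \eqref{eq:res} on $(-2m,2m)$, and its initial state tends to zero as $k\to\infty$. This contradicts Proposition \ref{prop:W}(iii). \qed

\section{The Inexact Accelerated PPA}\label{sec:PPA}
With constant step size $h>0$, the implicit scheme of \cite{Luo} is
\begin{equation}\label{eq:PPA}
\left\{\begin{aligned}
\frac{x_{k+1}-x_k}h&=v_{k+1}-x_{k+1},\qquad\frac{\gamma_{k+1}-\gamma_k}h=\mu-\gamma_{k+1},\\
\gamma_k\frac{v_{k+1}-v_k}h&\in\mu(x_{k+1}-v_{k+1})-\partial f(x_{k+1})+\xi_k.
\end{aligned}\right.
\end{equation}
Each step is a proximal step whose argument is perturbed by a multiple of $\xi_k$, so the scheme is well defined in any Hilbert space. Its \emph{trajectory} is the piecewise linear curve with value $x_k$ at time $kh$.

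\begin{thm}\label{thm:PPA}
Let $f$ be given by Theorem \ref{thm:main} for \eqref{eq:ADI} and $R,T>0$. Consider any sequence of runs of \eqref{eq:PPA} with $h\to0$, each satisfying $\nm{x_0}\leqslant R$, $\nm{v_0-x_0}\leqslant R$ and $\sup_k\nm{\xi_k}\leqslant R$. Then no subsequence of the trajectories converges strongly at every $t\in[0,T]$.
\end{thm}
\begin{proof}
Put $u_k=v_k-x_k$. Then $x_{k+1}=x_k+hu_{k+1}$ and
\[
\gamma_k\frac{u_{k+1}-u_k}h+(\mu+\gamma_k)u_{k+1}+g_{k+1}=\xi_k,\qquad g_{k+1}\in\partial f(x_{k+1}).
\]
The interpolants of $\gamma_k$ converge to $\gamma$ uniformly on $[0,T]$. By \eqref{eq:growth} and the discrete Gronwall inequality, $x_k$, $u_k$, $g_k$ and $(u_{k+1}-u_k)/h$ are bounded on $[0,T]$, uniformly for small $h$. The trajectories are thus equi-Lipschitz, and a pointwise strongly convergent subsequence would converge uniformly to some $x$.

Along a further subsequence, the linear interpolants of $u_k$ converge weakly in $H^1(0,T;\Hh)$ to $x'$. The step functions built from $g_{k+1}$ and $\xi_k$ converge weakly in $L^2(0,T;\Hh)$ to some $g$ and $\xi$. Passing to the limit in the integrated subgradient inequality gives $g(t)\in\partial f(x(t))$ almost everywhere. Hence $x$ solves \eqref{eq:ADI}. By weak lower semicontinuity, $\nm{x(0)}$, $\nm{x'(0)}$ and $\nm\xi_{L^\infty}$ are at most $R$. This contradicts Theorem \ref{thm:main}.
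\end{proof}

\begin{rem}
Theorem \ref{thm:PPA} includes the exact algorithm, $\xi_k=0$. It concerns the limit $h\to0$ on a fixed time interval, and does not affect the convergence rates of \cite{Luo} as $k\to\infty$.
\end{rem}

\appendix
\section{Two Auxiliary Maps}
Lin and Sternfeld \cite{LS} proved the following. If a convex subset $\Delta$ of a normed space is not totally bounded, then there is a Lipschitz map $\Theta_0:\Delta\to\Delta$ with $\inf_{y\in\Delta}\nm{y-\Theta_0(y)}>0$. We need a smooth version in which the displacement is visible in a single coordinate.

\begin{lem}\label{lem:Theta}
There are $c_0>0$ and a regular map $\Theta:X\to\overline B_1$ such that $\max_n|x_n-\Theta(x)_n|\geqslant c_0$ for every $x\in X$.
\end{lem}
\begin{proof}
Apply the quoted theorem to $\Delta=\{y\in X:y_n\geqslant0,\ \sum_ny_n\leqslant1\}$, and extend $\Theta_0$ to $X$ by composing with the projection onto $\Delta$. Choose $\phi\in C_c^\infty(-2/3,2/3)$ with $\phi\geqslant0$ and $\sum_{i\in\mathbb Z}\phi(t-i)=1$. Then $\phi=1$ on $[-1/3,1/3]$. For $\delta>0$ define
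\[
\Theta(x)=\sum_k\Big(\prod_n\phi(x_n/\delta-k_n)\Big)\Theta_0(\delta k),
\]
where $k$ runs over the finitely supported integer sequences. This is a finite convex combination of points of $\Delta$. On the ball of radius $\delta/6$ about a point $\bar x$, it depends only on the coordinates with $|\bar x_n|>\delta/6$. There are at most $36\nm{\bar x}^2/\delta^2$ of these, so $\Theta$ is regular.

Suppose that $y=\Theta(x)$ satisfies $\max_n|x_n-y_n|\leqslant\delta/6$, and let $k$ have a nonzero weight. Then $|\delta k_n-y_n|\leqslant\delta$ for all $n$, and $k_n\neq0$ implies $y_n\geqslant\delta/6$. Hence $|\delta k_n-y_n|\leqslant6y_n$ for all $n$, and $\nm{\delta k-y}^2\leqslant6\delta$. Averaging over $k$ gives $\nm{y-\Theta_0(y)}\leqslant\sqrt{6\delta}\,\Lip\Theta_0$. This is impossible for small $\delta$, so we may take $c_0=\delta/6$.
\end{proof}

The second map has no approximate orbit extending indefinitely into the past.

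\begin{lem}\label{lem:Sigma}
There are $\delta>0$ and a regular map $\Sigma$ from $X$ to its unit sphere such that no sequence $(x_j)_{j\geqslant0}$ in $\overline B_1$ satisfies $\nm{x_j-\Sigma(x_{j+1})}\leqslant\delta$ for all $j$.
\end{lem}
\begin{proof}
Let $(e_n)_{n\geqslant0}$ be the standard basis, and let $\Pi_n$ be the projection onto the span of $e_0,\dots,e_{n-1}$, with $\Pi_0=0$. Define
\[
\Upsilon(x)=\sum_{i,l\geqslant0}\dual{x,e_i}\dual{x,e_l}\,e_{2^i3^l},\qquad
\Sigma(x)=\cos\Big(\frac\pi2\nm x^2\Big)e_0+\frac{\sin(\frac\pi2\nm x^2)}{\nm x^2}\,\Upsilon(x).
\]
We have $\nm{\Upsilon(x)}=\nm x^2$ and $\Upsilon(x)\perp e_0$. Thus $\Sigma$ is regular, $\nm\Sigma=1$, and $\Sigma=\Upsilon$ on the unit sphere. Since $2^i3^l>\max\{i,l\}$, we also have $\nm{\Pi_{n+1}\Upsilon(x)}\leqslant\nm{\Pi_nx}^2$.

Suppose that such a sequence exists. For small $\delta$, the unit vectors $u_j=\Sigma(x_{j+1})$ satisfy
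\[
\nm{u_j-\Upsilon(u_{j+1})}=\nm{\Sigma(x_{j+1})-\Sigma(u_{j+1})}\leqslant\tfrac14.
\]
Therefore $\nm{\Pi_{n+1}u_j}\leqslant\nm{\Pi_nu_{j+1}}^2+1/4$. Induction on $n$ gives $\nm{\Pi_nu_j}\leqslant1/2$ for all $n$ and $j$, contradicting $\nm{u_j}=1$.
\end{proof}

\end{document}
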